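# Query Stability in Monotonic Data-Aware Business Processes with Delayed Writes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query is stable in a business process if no execution changes its answer. For the insert-only processes (MDBPs) of Savković, Marengo and Nutt, stability of conjunctive queries is undecidable once written relations can be negated and new instances can start. In that model a transition reads and writes in one indivisible step. We ask what happens if written facts instead reach the database one by one, with arbitrary delays and in arbitrary order. We show that stability then becomes decidable for all MDBPs. It is ExpTime-complete in data complexity and 2ExpTime-complete in combined complexity. We derive the same bounds under the original semantics, provided that no transition negates the relation it writes and that writing rules insert, negate and compare only constants and input values of the instance. Dropping either restriction restores undecidability, as does delivering facts in order or in batches.

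## 1 Introduction

A report computed from a database is final only if the processes that feed the database can no longer change it. Savković, Marengo and Nutt [1] formalized this as *query stability* in *Monotonic Data-aware Business Processes* (MDBPs). They showed that stability is undecidable in general. It is decidable if one gives up negation, or new process instances, or reading what has been written.

Ordinary processes combine these three features. Consider the assignment of thesis topics at a university. A request by student S for topic C first passes a transition that checks ¬Taken(C) and writes Taken(C). A second transition writes Assigned(S,C). Suppose the database consists of Taken(logic) and Assigned(ann,logic). The query for the students assigned to *logic* is stable. So is the query for the topics assigned to both Ann and Bob.

The two queries are stable for different reasons. Suppose that insertions pass through a message queue. Then the first query is still stable. The second is not, since two requests may both find a topic free before either insertion arrives. Its stability rests on the assumption that a check and a write are indivisible.

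**Approach.** We study the role of this assumption through three questions. (1) Can stability be decided when writes are delayed? (2) Does the answer tell us anything about the original semantics? (3) Which guarantees on writes cause undecidability?

(1) **Delayed Writes.** If facts arrive individually and in any order, stability of conjunctive queries is decidable for all MDBPs, including those with recursion through negation, cycles, pending instances and unboundedly many new values. We determine the complexity for all the variants of [1] (Sections 3, 5 and 7). The upper bound for the general variant even allows negated conjunctive subqueries.

(2) **A New Decidable Variant of the Original Problem.** If writing rules are *record-based* and no transition performs a *test-and-set* (Definition 3), indivisible steps can be simulated with delayed writes. This gives a decidable class with all three of the features above (Section 6).

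(3) **Sources of Undecidability.** Neither restriction can be dropped. Ordered delivery and batched delivery are each enough for undecidability (Section 4).

Sections 8 and 9 discuss related work and conclude.

## 2 Processes with Delayed Writes

We recall the model of [1] and add delays.

**Notation.** A *value* is an element of an infinite set *dom* or a timestamp from ℚ⁺. The order < relates only timestamps. A database is a finite set of facts over a schema Σ.

**Process Model.** An MDBP B = ⟨P,I,D,τ₀⟩ consists of a process model P, a set I of k *pending* instances, a database D and the current time τ₀. The process model is a directed multigraph of places and m transitions, with a distinguished place *start*. Each instance o sits at a place and has a fixed input record In(c̄ₒ), whose last component is a timestamp.

A transition t has an execution condition E_t and possibly a writing rule H_t ← B_t, where H_t is a Σ-atom. Both E_t and B_t are safe conjunctions of atoms and negated atoms over Σ ∪ {In}, and of comparisons between a variable and a timestamp. An instance evaluates them over the database together with its own record.

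**Executions.** An *ordinary execution* is a finite sequence of steps of two kinds.

- *Start.* A *fresh* instance is put on *start*. Its record is arbitrary, except that its timestamp is at least the current time. This timestamp becomes the current time.
- *Traversal.* An instance at the source of t that satisfies E_t moves to the target of t. All facts returned by the writing rule are inserted.

In a *delayed execution*, a traversal evaluates its condition and rule in the same way, but only *issues* the resulting facts. The database changes in a third kind of step.

- *Delivery.* One previously issued fact is inserted.

**Extended Conditions.** A *guard* is a Boolean combination of = and < between variables and constants. A *negated subquery* has the form ¬∃Ȳψ, where ψ is a conjunction of Σ-atoms. In an *extended* MDBP, E_t and B_t are safe conjunctions of atoms, guards and negated subqueries.

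Let Z̄ be a tuple of variables for the record. An instance sees only one In-fact, so we can replace each atom In(ū), negated or not, by the guard ū = Z̄. Thus every MDBP is an extended one. We write E_t(Z̄), B_t(Z̄) and H_t(Z̄), and assume that different conditions and rule bodies share no variables except Z̄.

## 3 The Problem of Stability under Delay

Throughout, Q is a conjunctive query over Σ without negation.

**Definition 1 (Stability).** Q is *stable* in B if Q(D′) = Q(D) for the final database D′ of every ordinary execution. It is *stable under delay* if this holds for every delayed execution.

We do not assume that facts can get lost. Outstanding facts can always be delivered at the end of an execution, which preserves any new answer.

**Proposition 2.** *Stability under delay implies stability. The converse holds if no written relation occurs under negation.*

*Proof.* An ordinary execution is simulated by delivering all issued facts after each traversal. Conversely, erase the deliveries from a delayed execution and insert facts when they are issued. This only enlarges the written relations at each step. If these are never negated, all conditions and rule bodies stay true. ∎

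Following [1], an MDBP is *positive* if it has no negation, *fresh* if I is empty, *acyclic* if its graph has no cycle, and *rowo* if no relation is both read and written. It is *closed* if start steps are excluded. We add two restrictions.

**Definition 3 (Restrictions).**

- **Record-based:** in each writing rule, every variable of the head, of a negated atom or of a comparison occurs in a positive In-atom of the rule.
- **Free of test-and-set:** no transition negates, in its condition or its rule, the relation that it writes.

Being record-based does not restrict execution conditions.

**Complexity Measures.** Data, instance, process and query complexity let only D, I, P and Q vary, respectively. We write n for the size of the whole input. The *width* w ≥ 1 is the maximum of the arities and of the lengths of the negated subqueries.

**Roadmap.** Table 1 lists the decidable cases. For positive and for rowo MDBPs the bounds of [1] carry over by Proposition 2.

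| Writes | Class | Data | Instance | Process, combined | Query | Sect. |
|---|---|---|---|---|---|---|
| delayed | all† | ExpTime | ExpTime | 2ExpTime | Π₂ᵖ | 5 |
| ordinary | record-based, free of test-and-set† | ExpTime | ExpTime | 2ExpTime | Π₂ᵖ | 6 |
| delayed | closed | coNP | coNP | coNExpTime | Π₂ᵖ | 7 |
| delayed | closed, acyclic | in AC⁰ | coNP | coNExpTime | Π₂ᵖ | 7 |

*Table 1. All entries except AC⁰ are completeness results. †The bounds persist if B is also acyclic or fresh or both, except that instance complexity is trivial for fresh MDBPs.*

## 4 Undecidable Variants

We first show that the assumptions of our positive results are needed. Each violation lets a process enforce a key.

Take two context-free grammars in Chomsky normal form, with disjoint nonterminals and start symbols g₁ and g₂. Assume that all their words end with a marker that occurs nowhere else. It is undecidable whether the two languages intersect. Store the productions in relations Term and Bin, and consider the usual encoding in Datalog (cf. [2]):

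> Der(N,X,Y) ← Term(N,L), S(X,L,Y)
>
> Der(N,X,Y) ← Bin(N,N₁,N₂), Der(N₁,X,U), Der(N₂,U,Y)
>
> Q ← Der(g₁,X,Y), Der(g₂,X,Y′).

A common word, spelled along an S-path, makes Q true. Conversely, suppose that Q holds and the first column of S is a key. Then the two derived words label initial parts of the same path. Both end at its first marker, so they are equal.

To *install* a rule, we add a transition with condition *true* from *start* to a sink. We label it with the rule, extended by an In-atom that lists all its variables and is padded to a common arity. Installed rules are record-based. We install the two rules for Der. It remains to add a branch of the process that can write any simple path into S, but can never violate the key.

**Theorem 4 (Undecidability).** *For acyclic fresh MDBPs, stability is undecidable in data complexity in each of the following cases:*

- *a) ordinary executions, for record-based MDBPs with one test-and-set transition;*
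- *b) ordinary executions, for MDBPs free of test-and-set in which one rule is not record-based;*
- *c) delayed executions in which a fact is delivered only after all facts issued by earlier traversals of the same instance;*
- *d) delayed executions in which the facts issued by a traversal are delivered together.*

*Proof.* Let ē = (X,L,Y) be the first three components of the record.

a) One transition checks ¬Used(X) and writes Used(X). The next writes S(ē). Only one instance passes for each value of X.

b), c) The branch has five consecutive transitions:

1. write Same(ē,ē);
2. write Want(ē);
3. check Want(ē) and apply Rival(ē) ← Want(X,L′,Y′), ¬Same(ē,X,L′,Y′);
4. write Done(ē);
5. check Done(ē), ¬Rival(ē) and write S(ē).

Instances with distinct values of X can all pass. If S(ē) is written, then some instance with triple ē has passed transition 3 without producing Rival(ē). At that step, Want(ē) was present and was the only Want-fact with its first component. This cannot happen for two different triples with the same first component, because the later step would see both facts.

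d) Let transition 1 write Same(1,ē,ē), and let Bit contain 0 and 1. Omit transition 4, and give transition 3 the rule

> Flag(ē,F) ← Bit(F), Want(X,L′,Y′), ¬Same(F,ē,X,L′,Y′).

The previous argument applies with Flag(ē,0) for Done(ē) and Flag(ē,1) for Rival(ē). ∎

## 5 General MDBPs with Delayed Writes

Fix an extended MDBP B. The idea is to guess a *calendar* that says from when on each fact is allowed to be present. If negation is evaluated on the calendar, the process becomes a positive program. There are infinitely many calendars, but we show that they can be assembled from small pieces.

**Renamings and Patterns.** Let K be the set of values in B. A *renaming* is an injection, defined on a finite set V ⊇ K of values, that fixes K, maps *dom* to *dom* and timestamps to timestamps, and preserves <. Renamings preserve guards. A renaming extends to any larger finite set, and the new images can be chosen outside any given finite set.

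A *pattern over V* is either a Σ-fact with values in V, or a Boolean conjunctive query obtained from a subset of the atoms of a negated subquery by replacing some variables with values from V. There are (n+|V|)^{O(w)} such patterns.

**Lemma 5 (Gluing).** *Let X and Y be databases with values in V and V′, respectively, where K ⊆ V ∩ V′. Suppose every pattern over V ∩ V′ that holds in Y holds in X. Then every pattern over V that holds in X ∪ Y holds in X.*

*Proof.* Let h match a pattern φ over V into X ∪ Y. Take the atoms of φ that h maps into Y, and replace each variable that h maps into V by its image. The result is a pattern over V ∩ V′ that holds in Y. So it has a match h′ in X. Its variables are mapped outside V by h, and therefore occur in no other atom of φ. Using h′ on these variables and h on the rest matches φ into X. ∎

**Plans.** Fresh instances can be duplicated at will, but pending instances cannot. We therefore fix their main movements in advance. A *plan* is a sequence of *moves* σ = (o₁,t₁),…,(o_ℓ,t_ℓ) in which the transitions of each pending instance form a walk from its initial place. Let pᵢ(o) be the place of o after the first i moves.

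A *moment* is a rational number in [0,ℓ+1]. Move i happens at moment i. Moments only order the steps of an execution and are unrelated to timestamps.

**Encoding into Rules.** We associate with σ the following rules, each with a *window* of moments. In (F1) and (F2), t is any transition, from q to p.

| | Rule | Window |
|---|---|---|
| (S) | At_start(Z̄) ← Z_last ≥ τ₀ | all moments |
| (F1) | At_p(Z̄) ← At_q(Z̄), E_t(Z̄) | all moments |
| (F2) | H_t(Z̄) ← At_q(Z̄), E_t(Z̄), B_t(Z̄) | all moments |
| (M1) | Okᵢ ← E_t(c̄ₒ), where (o,t) is move i | {i} |
| (M2) | H_t(c̄ₒ) ← B_t(c̄ₒ), where (o,t) is move i | {i} |
| (L) | H_t(c̄ₒ) ← B_t(c̄ₒ), ⋀_{t′∈U} E_{t′}(c̄ₒ) | (i,i+1) |

There is a rule (L) for every 0 ≤ i ≤ ℓ, every pending instance o, every set U that is the set of transitions of a closed walk through pᵢ(o), and every t ∈ U. It describes a round trip during which nothing is delivered.

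**Calendars.** A *calendar* β maps each Σ-fact to a moment or to ∞. It is 0 on D, and its *support*, the set of facts with finite value, is finite. Put β_s = {A | β(A) ≤ s}. For a pattern φ, let β(φ) be the least s such that φ holds in β_s, or ∞ if there is none.

We define inductively when a fact A is *available at s* under β. The facts of D are always available. Moreover, A is available at s if there are a rule, a valuation θ that maps its head to A, and a moment s′ < s in its window, such that

1. θ satisfies the guards;
2. θA′ is available at s′ for each positive body atom A′;
3. β(θφ) > s′ for each negated subquery ¬φ;
4. β(A) ≤ s, if A is a Σ-fact.

We call this a *firing* at s′. A *derivation* is a finite tree of firings that establishes availability.

Let N be the number of patterns over K, and put ℓ_max = (N+1)·k·m(m+1).

**Lemma 6 (Encoding).** *Q is unstable under delay iff there are a plan of length ℓ ≤ ℓ_max, a calendar β and a valuation η of Q such that η(head Q) ∉ Q(D), and Ok₁,…,Ok_ℓ and all facts of η(body Q) are available at ℓ+1.*

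*Proof. (If.)* Fix derivations of these facts. For each (F2)-firing in them we use a separate fresh instance with record θZ̄. The At-facts below the firing describe a walk from *start*, with increasing moments. The instance will follow this walk at these moments, and then traverse t at the moment of the firing. We start all these instances at the outset, in the order of their timestamps.

Now go through 1,…,ℓ and the moments of the derivations in increasing order. At moment s, first deliver the missing Σ-facts that the derivations assert to be available at s. Then, with no delivery in between, perform

- the traversals of fresh instances scheduled for s;
- move s, if s ∈ {1,…,ℓ};
- the closed walk of each (L)-firing at s.

By induction, all these steps are legal. A fact delivered at s was issued at the earlier moment of its firing. During the traversals at s, the database contains the positive Σ-atoms of all firings at s. By condition 4 it is contained in β_s, so by condition 3 it satisfies their negated subqueries. In particular, move i is enabled because Okᵢ was derived. Closed walks leave the pending instances where the plan expects them. The final database contains η(body Q).

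*(Only if.)* Take a delayed execution that yields a new answer through η. We may assume that it never delivers a fact that is already present.

*Choosing the plan.* A *phase* is a maximal part of the execution in which the same patterns over K hold. There are at most N+1 phases.

Consider the walk of a pending instance during one phase. Choose a shortest subsequence that is a walk with the same endpoints and contains the first occurrence of each transition in that phase. By minimality, it repeats no place between two consecutive first occurrences or after the last one. So its length is at most m(m+1).

The chosen traversals, over all pending instances and phases, form a plan of length ℓ ≤ ℓ_max. Every other traversal by a pending instance o lies in a gap of one of these subsequences. The gap is a closed walk through the place where the preceding moves left o. Each of its transitions occurs as an earlier move of o in the same phase.

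*Choosing the calendar.* Assign strictly increasing moments in (0,ℓ+1) to the traversals and deliveries, so that move i gets moment i. Let D(s) be the database after all steps up to moment s.

The conditions along a gap need not hold simultaneously, as rule (L) demands. To repair this, we add for each move a renamed copy of the execution that stops at that move.

Let V consist of K and the values in the execution. Let π₀ be the identity on V, and choose renamings π₁,…,π_ℓ so that the sets πⱼ(V) pairwise intersect in K. Put e₀ = ℓ+1 and eⱼ = j for j ≥ 1. Define β by

> β_s = ⋃ⱼ πⱼ(Dⱼ(s)), where Dⱼ(s) = D(min(s,eⱼ)).

The following holds.

> (∗) If Dⱼ(s) and D(s) satisfy the same patterns over K, and a pattern φ over V fails in Dⱼ(s), then πⱼφ fails in β_s.

Indeed, a pattern over K that holds in some copy πᵢ(Dᵢ(s)) holds in D(s), and hence in πⱼ(Dⱼ(s)). So we can add the other copies to πⱼ(Dⱼ(s)) one at a time and apply Lemma 5 each time.

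*Building the derivations.* We prove by induction along the execution, for all j simultaneously:

- (a) if A is delivered at d ≤ eⱼ, then πⱼA is available at every moment from d on;
- (b) if a fresh instance with record c̄ makes a traversal from q at s ≤ eⱼ, then At_q(πⱼc̄) is available at s.

Let s be the moment of a traversal. From (∗), and from (a) for the deliveries before s, we obtain:

> (∗∗) If Dⱼ(s) and D(s) satisfy the same patterns over K, and θ satisfies some E_t or B_t in Dⱼ(s), then πⱼθ satisfies conditions 1–3 for it at s.

The first hypothesis is trivially true for s ≤ eⱼ.

For (b), fire (S) at moment 0 if this is the first traversal of the instance. Otherwise fire (F1) at the moment of its previous traversal, using (b) and (∗∗).

For (a), condition 4 holds because β(πⱼA) ≤ d. Let A be issued at s < d by a traversal of t, through a valuation θ of B_t. By (∗∗) we can use πⱼθ for B_t at s. There are three cases.

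- The instance is fresh. Fire (F2), using (b) for the At-atom and (∗∗) for E_t.
- The traversal is a move. Fire (M2).
- The traversal lies in a gap. Fire (L), with U the set of transitions of the gap. Each t′ ∈ U was traversed by the same instance in a move i < s of the same phase. So some θ′ satisfies E_{t′} in D(i) = Dᵢ(s), and by (∗∗) we can use πᵢθ′ for E_{t′} at s. These valuations are compatible, because the conditions share only the record, which lies in K.

Finally, take j = 0. Then (a) gives the facts of η(body Q) outside D, and (∗∗) with (M1) gives each Okᵢ. ∎

**Types.** Fix a plan. A *retiming* is an increasing bijection of the moments that fixes the integers. We let it fix ∞ too. Applying a renaming and a retiming to a calendar and a derivation gives again a calendar and a derivation.

A *scene* is a triple (β,A,s) of a calendar, a fact and a moment. Let V_A consist of K and the values of A. Two scenes (β,A,s) and (β′,A′,s′) have the same *type* if, for some renaming π of V_A and some retiming ρ,

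> πA = A′, ρ(s) = s′, and β′(πφ) = ρ(β(φ)) for all patterns φ over V_A.

A type is thus given by A up to renaming, together with the relative order of s, the integers 0,…,ℓ+1 and the numbers β(φ). It is *productive* if A is available at s under β in some scene (β,A,s) of that type.

**Lemma 7 (Amalgamation).** *Let (β,A₁,s₁),…,(β,A_r,s_r) have productive types, and let V ⊇ K be finite. Then there is a calendar that agrees with β on all patterns over V and under which each Aᵢ is available at sᵢ.*

*Proof.* Consider first a single scene (β,A,s). Enlarge V to contain V_A and the values in the support of β.

Take a scene of the same type that has a derivation. After renaming and retiming, we have a calendar γ that agrees with β on the patterns over V_A, and a derivation of A at s under γ. Let V′ consist of V_A and the values in this derivation and in the support of γ. By sending all other values outside V, we ensure that V ∩ V′ = V_A.

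Let β⁺ be the pointwise minimum of β and γ on facts, so that β⁺_u = β_u ∪ γ_u for every moment u. The databases β_u and γ_u satisfy the same patterns over V_A. By Lemma 5, applied in both directions, β⁺ agrees with β on the patterns over V and with γ on the patterns over V′. The derivation consults γ only through patterns over V′, so it is valid under β⁺.

For several scenes, put the values of all Aᵢ into V and repeat the construction. Before each repetition, add to V the values of the derivations obtained so far. This preserves those derivations and the types of the remaining scenes. ∎

**Encoding into Datalog.** We define a propositional Datalog program Π_σ whose atoms are types. It contains as facts the types of all scenes (β,A,s) with A ∈ D. Further, consider any rule with head H and positive body atoms A₁,…,A_r. For all β, θ and s′ < s that satisfy conditions 1, 3 and 4, with s′ in the window of the rule, Π_σ contains

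> type(β,θH,s) ← type(β,θA₁,s′), …, type(β,θA_r,s′).

The least model of Π_σ is the set of productive types. It contains them by induction on derivations. Conversely, suppose the body types of a clause are productive. Apply Lemma 7, with V consisting of K and the values of θ. This establishes condition 2 and preserves the other three conditions. So the head type is productive.

**Theorem 8.** *For extended MDBPs, stability under delay is decidable in time 2^(n^{O(w)}). It is in 2ExpTime in combined complexity, in ExpTime in data and instance complexity, and in Π₂ᵖ in query complexity.*

*Proof.* By Lemmas 6 and 7, Q is unstable under delay iff there are σ of length ℓ ≤ ℓ_max, β and η such that η(head Q) ∉ Q(D) and Π_σ derives type(β,A,ℓ+1) for every A in η(body Q) ∪ {Ok₁,…,Ok_ℓ}.

This test, like each clause of Π_σ, depends on β only through the patterns over a set V of polynomial size, namely K and the values of one valuation. For each such pattern φ with finite β(φ), keep one match in β_{β(φ)}. Keep D too, and map all other facts to ∞. This changes no β(φ) for φ over V, and leaves a support of n^{O(w)} facts.

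Up to retimings, and renamings that also fix the constants of Q, there are 2^(n^{O(w)}) choices of such a calendar, a valuation and two moments. Since ℓ_max = n^{O(w)}, the same bound applies to the numbers of plans and of rules. So we can construct and evaluate every Π_σ, and perform all tests, within the stated time.

If B is fixed, the plans and their productive types form a fixed finite table. We guess σ, η and a calendar with support of polynomial size, and look up the types. An NP oracle checks that η(head Q) ∉ Q(D). Hence instability is in Σ₂ᵖ. ∎

**Lower Bounds.** Even with delays, instances can agree on one of finitely many alternatives. Each announces its choice, waits to see the announcement, and checks that no other choice has been announced. We use this to let a value name a machine configuration.

Consider an alternating Turing machine on a bounded cyclic tape. A configuration is a word over an alphabet Γ, with the state attached to the scanned symbol. Its two successors are given by maps F₀ and F₁ that apply local functions f₀, f₁: Γ³ → Γ at each cell. We define these functions arbitrarily on illegal triples.

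The *winning* words form the least set that contains a word u whenever

- u has an accepting symbol, or
- u has an existential symbol and F₀(u) or F₁(u) is winning, or
- u has a universal symbol and both are winning.

The machine accepts iff the initial word is winning.

Let First, Last and Next describe the cells, and let Init_a hold the cells that initially carry a. Install the following rules for all a, b, c ∈ Γ and d ∈ {0,1}. Install those for Upto and Step also for d = 2.

> Claim_a(X,C) ← true
>
> Sym_a(X,C) ← Claim_a(X,C), ⋀_{a′≠a} ¬Claim_{a′}(X,C)
>
> Fit_d(X,Y,C) ← Next(C′,C), Next(C,C″), Sym_a(X,C′), Sym_b(X,C), Sym_c(X,C″), Sym_{f_d(a,b,c)}(Y,C)
>
> Fit₂(X,X,C) ← Init_a(C), Sym_a(X,C)
>
> Upto_d(X,Y,C) ← First(C), Fit_d(X,Y,C)
>
> Upto_d(X,Y,C) ← Upto_d(X,Y,C′), Next(C′,C), Fit_d(X,Y,C)
>
> Step_d(X,Y) ← Upto_d(X,Y,C), Last(C)
>
> Win(X) ← Sym_a(X,C)  (a accepting)
>
> Win(X) ← Sym_a(X,C), Step_d(X,Y), Win(Y)  (a existential)
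>
> Win(X) ← Sym_a(X,C), Step₀(X,Y), Win(Y), Step₁(X,Y′), Win(Y′)  (a universal)
>
> Goal ← Step₂(X,X), Win(X).

**Lemma 9.** *Both stability and stability under delay are ExpTime-hard in data and instance complexity, 2ExpTime-hard in process complexity, and Π₂ᵖ-hard in query complexity. This holds for acyclic record-based MDBPs free of test-and-set. Except for instance complexity, they can be taken to be fresh.*

*Proof.* In a delayed execution, at most one fact Sym_a(x,c) is issued for each pair (x,c). Otherwise the later of two traversals would see both claims. So for each value x we can fix a word u_x that agrees with its Sym-facts on all cells.

By induction, Step_d(x,y) implies u_y = F_d(u_x) for d = 0,1. Likewise, Step₂(x,x) implies that u_x is initial, and Win(x) implies that u_x is winning. Thus Goal is produced only if the machine accepts.

If it accepts, choose one value for each word and claim exactly the symbols of that word. An ordinary execution then produces Goal. Hence, under both semantics, Q ← Goal is stable iff the machine rejects.

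We now use APSpace = ExpTime and AExpSpace = 2ExpTime [3].

*Data.* Fix a polynomial-space machine for an ExpTime-complete language, and store First, Last, Next and the relations Init_a in D.

*Instance.* Let each of these facts instead be the record of a pending instance. It sits at a place that is unreachable from *start* and whose only transition writes the record into the appropriate relation.

*Process.* Take a machine with 2^h cells that has its input built in and starts on a blank tape. Represent cells by h-tuples of bits. For 0 ≤ j < h, install

> Next(U₁,…,Uⱼ,0,1,…,1; U₁,…,Uⱼ,1,0,…,0) ← Bit(U₁), …, Bit(Uⱼ).

Another h rules declare the cells with some bit 1 to be initially blank. Ground rules provide Bit, First, Last, the edge from the last cell to the first, and the initial symbol of the first cell. The process has polynomial size, and D is empty.

*Query.* By the Answer Difference Lemma of [1], there are fixed databases D₀ ⊆ D₁ for which deciding Q(D₀) = Q(D₁) is Π₂ᵖ-hard. Take D = D₀ and a path of transitions that write the facts of D₁ one by one. ∎

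## 6 Record-Based MDBPs without Test-and-Set

We return to ordinary executions. Let B be record-based and free of test-and-set.

An example is the registration process of [1], extended so that a student can register only if not withdrawn, and can withdraw only if not registered. This process negates written relations and accepts new requests, so it lies in none of the decidable classes of [1].

We translate B into an extended MDBP B′ in two steps.

**Removing Rule Bodies.** A record-based rule can be written as

> H(Z̄) ← G(Z̄), ψ(Z̄,Ȳ), ¬A₁(Z̄), …, ¬A_r(Z̄),

where G is a guard and ψ is a conjunction of Σ-atoms. Replace its transition t by parallel transitions. One has the condition E_t ∧ B_t and writes H(Z̄) unconditionally. The others write nothing, and have the conditions E_t ∧ ¬G, E_t ∧ ¬∃Ȳψ, and E_t ∧ Aᵢ for each i.

This preserves the reachable configurations. It is still true that no transition negates the relation it writes.

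**Announcing Writes.** For each relation R add a relation R°, initially a copy of R. Replace R by R° under every negation. For each transition t that writes H(Z̄), add at its source a loop with condition *true* that writes H°(Z̄). Finally, add the atom H°(Z̄) to the condition of t.

**Lemma 10.** *Q is stable in B iff it is stable under delay in B′.*

*Proof.* We may assume that the first step has been applied to B.

Given an ordinary execution of B, simulate each writing traversal by four steps: take the loop, deliver the announcement, traverse t, and deliver the written fact. Between these blocks, R° = R for all R. When t is tested, the two copies can differ only for the relation that t writes, and t does not negate this relation. So t is enabled.

Conversely, take a delayed execution of B′. At any point, let D′ be the current database, and let J consist of D and the Σ-facts issued so far. For every Σ-fact A,

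> A ∈ D′ ⟹ A ∈ J ⟹ A° ∈ D′.

Hence, whenever a modified condition holds in D′, the original condition holds in J. The first implication takes care of its atoms, and the second of its negations. Erasing the deliveries and the added loops therefore gives an ordinary execution of B with database J. Any new answer is preserved. ∎

The translation takes polynomial time. The new process model depends only on P, and Q is unchanged. Theorem 8 and Lemma 9 now give the following.

**Theorem 11.** *Under the original semantics, stability is decidable for record-based MDBPs free of test-and-set. It is ExpTime-complete in data and instance complexity, 2ExpTime-complete in process and combined complexity, and Π₂ᵖ-complete in query complexity.*

## 7 Closed MDBPs with Delayed Writes

Without fresh instances, delays can raise the complexity. For acyclic closed MDBPs, ordinary stability is PSpace-complete in process complexity [1]. With delays, a single traversal can issue exponentially many facts, of which any subset may arrive first.

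**Theorem 12.** *For closed MDBPs, stability under delay is coNP-complete in data and instance complexity, coNExpTime-complete in process and combined complexity, and Π₂ᵖ-complete in query complexity. The same holds for acyclic closed MDBPs, except that data complexity is in AC⁰.*

*Proof. Upper bounds.* All values lie in K. So only n^{O(w)} steps issue or deliver a fact for the first time. Between two such steps, we can remove redundant deliveries and all closed subwalks of instances. It therefore suffices to guess an execution of length n^{O(w)}. It can be checked in exponential time, and in polynomial time if P and Q are fixed. For fixed B there are finitely many reachable databases, which gives Π₂ᵖ.

In the acyclic case there are at most km traversals. Fix valuations for their conditions and for the new answer. Keep the deliveries of the facts that these valuations use positively. Recursively, keep those needed to issue the kept facts. Dropping all other deliveries preserves every negated atom.

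The recursion has depth at most km, so the length of the remaining execution is bounded independently of D. Each intermediate database is D plus boundedly many facts. Instability is thus expressed by a first-order sentence over D with the fixed comparisons of P, and is in AC⁰.

*Lower bounds.* Instance complexity is coNP-hard, and query complexity is Π₂ᵖ-hard, already for positive acyclic closed MDBPs [1]. Proposition 2 transfers both bounds.

For the others, consider the following rules, where a and b range over three colours:

> Claim_a(U) ← Node(U)
>
> Sym_a(U) ← Claim_a(U), ⋀_{b≠a} ¬Claim_b(U)
>
> Good(U,V) ← Sym_a(U), Sym_b(V)  (a ≠ b)
>
> Good(U,V) ← NonEdge(U,V).

As before, each node receives at most one colour. Any colouring can be obtained by delivering only the corresponding claims. So all pairs of nodes can become Good iff the graph is 3-colourable.

For data complexity, store Node, NonEdge and a successor relation on pairs in D. Rules like those for Upto produce Goal when all pairs are Good. Attach all rules as loops to the place of a single instance.

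For process complexity, let the nodes be h-tuples of bits and let a circuit define the edges. Then 3-colourability is NExpTime-complete [4]. Ground rules write Bit and the truth tables of the gates. From these, one rule defines Node and one defines NonEdge. With Good_{2h} = Good, the rules

> Good_{i−1}(Ū) ← Good_i(Ū,0), Good_i(Ū,1)  (i = 2h,…,1)

can produce Good₀ exactly when all pairs are Good. No rule is recursive, so a single instance can apply them all along a path. ∎

## 8 Related Work

The model and its five original restrictions are due to Savković, Marengo and Nutt [1]. Our plans adapt their greedy executions, in which an instance exhausts a strongly connected component before leaving it. That argument needs enabled transitions to stay enabled, which fails under negation. The stopped copies in Lemma 6 restore this property within a phase. Later work on data-aware BPMN keeps steps indivisible, and obtains decidability by restricting schemas, updates or the size of the stored data [5].

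That weaker synchronization can simplify verification is known for parameterized programs. Esparza, Ganty and Majumdar [6], building on Hague [7], study a leader and identical contributors that share a finite-valued register without locks. We borrow from them the ideas of duplicating contributors and of ordering first writes. Godbole, Krishna and Meyer [8] show that, under release-acquire, compare-and-swap in the replicated threads causes undecidability. They give a Datalog encoding for a class without it. Abdulla et al. [9] allow an infinite domain over finitely many shared registers. Reachability is then PSpace-complete, and undecidable if generated values are guaranteed to be new. In all these models the set of shared locations is fixed. Ours is an unbounded relational structure, accessed through joins, negation and rules that write whole sets. The announcements in Sections 5 and 6 follow the classical flag technique for mutual exclusion.

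In database theory, satisfiability is decidable for Datalog with dense order and negated extensional relations [10], and so is containment of Datalog in unions of conjunctive queries [11]. Our types combine the local information used in the first result with the partial matches used in the second. Both results concern a static database. Calendars extend this reasoning to negated relations that the rules themselves populate. Unordered delivery of facts is standard in relational transducer networks. There, confluence is decidable under syntactic restrictions that limit the networks to unions of conjunctive queries with negation [12].

## 9 Discussion and Conclusion

**Discussion.** By Proposition 2, stability under delay is a decidable sufficient condition for stability in every MDBP. A query that passes this test stays stable when insertions are queued.

The condition language of Theorem 8 leaves little room for extension. If disequalities were allowed inside negated subqueries, a final transition could check the key of Section 4 together with the body of Q. Stability under delay would then be undecidable.

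**Contributions.** The undecidability of query stability depends on guarantees about when writes take effect. If facts arrive individually and in any order, negation, fresh instances and access to written data can be combined, and the problem is 2ExpTime-complete. The same holds for ordinary writes that are record-based and free of test-and-set.

**Open Questions.** As in [1], we let fresh instances carry arbitrary records, and Lemma 6 starts several instances with the same record. We do not know what happens if each record contains an identifier that is guaranteed to be unique. Calendars also rely on facts never disappearing, so delayed deletions would need a different technique.
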